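# REMOVING THE ERROR FLOORS OF TRUST-REGION ON-POLICY PRUNING: A SHARP SALIENCY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy pruning trains a sparse language model on its own rollouts while repeatedly pruning and reviving weights. The stationarity bound for SCOUT, a recent method of this kind, has two terms that do not vanish with training time, one due to mask updates and one due to stale rollouts. We show that both floors occur and that both can be removed. Adding $\lambda$ times the squared weight to the saliency score eliminates the mask floor for every trust radius, without a density-ratio assumption. For learning rate $\eta$, smoothness $L$, and fixed Adam decay, the smallest coefficient that works for all score-improving mask rules is $\lambda=\Theta(\eta L^2\log^2\frac1{\eta L})$. If the on-policy objective is also smooth, a linear correction computed once per rollout refresh eliminates the second floor. This gives an $O(1/T)$ stationarity bound for the on-policy objective itself, rather than its surrogate.

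## 1 INTRODUCTION

Pruning changes the prefixes that a language model generates, and hence the distribution on which it should be trained. SCOUT (Anonymous, 2026) handles this by distilling on a rollout cache refreshed every $S_{\rm ref}$ steps. Every $S_{\rm proj}$ steps it also revises the mask within a KL trust region of radius $\delta$. Its main theorem (Theorem 4.1, formally Theorem F.11) bounds the surrogate gradient $g_t$ on the active weights:

$$
\frac1T\sum_{t<T}\|g_t\|^2\le \frac{2\mathcal L_0(w_0)}{\eta T}+\frac{2R(\delta+\sqrt{\delta/2})}{\eta S_{\rm proj}}+\frac{2B\bar\beta}{\eta S_{\rm ref}}. \tag{1}
$$

Here $R$ bounds the ratio of dense to sparse token probabilities, $B$ bounds the loss, and $\bar\beta$ measures cache staleness. The last two terms persist as $T\to\infty$, so (1) does not establish convergence.

This is not an artifact of the proof. SCOUT's saliency score fades on a weight that has been trained well, because that weight's gradient is small. The method can therefore discard and relearn the same weights forever. Separately, a surrogate that follows the model's own rollouts can have a nonzero gradient at every parameter value.

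Based on these observations, we add a quadratic term to the score and a linear term to the surrogate. The first change removes the mask floor (Theorem 4.1), and the two together remove both floors (Theorem 4.2). The main difficulty is that the quadratic coefficient tends to zero with $\eta$, so a single mask update can still raise the loss by much more than a gradient step lowers it. We bound the total cost of these updates by following each revived weight over time. Lower bounds show that neither change can be omitted, and that the coefficient has the optimal order in $\eta$, including its squared logarithm (Section 5).

## 2 RELATED WORK

**Sparse optimization.** Beck & Eldar (2013) introduce $L$-stationarity and prove that iterative hard thresholding with $\eta<1/L$ has $(1/\eta)$-stationary limit points. Their argument uses the fact that magnitude thresholding decreases the loss at each step. Peste et al. (2021) obtain sparse near-stationary points by alternating such thresholding with optimization on the support. Analyses of other dynamic masks retain a mask-induced error (Lin et al., 2020; Huang et al., 2022). SCOUT uses the Adam-based ranking of Jang et al. (2026), for which stepwise descent fails. Quadratic saliency terms go back to LeCun et al. (1989), and one appears as a remainder in Theorem D.5 of Anonymous (2026). We determine how large this term must be for convergence.

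**On-policy learning.** For nonconvex losses with decision-dependent data and no sparsity constraint, Li & Wai (2024) prove stationarity up to a bias, using a time-varying potential. We use the same telescoping argument, as does the proof of (1). The term omitted from the surrogate gradient is the classical score-function term (Williams, 1992). Izzo et al. (2021) use it in performative prediction, and Zucchet & Linderman (2026) study it in distillation. Matching a surrogate to its objective to first order is also standard (Alexandrov et al., 1998). Our contribution here is to show that the correction can be reused across discrete mask changes that need not decrease the loss.

**Variation inequalities.** Our logarithm comes from the dyadic argument of Rademacher and Menshov, in the square-variation form used by Lewko & Lewko (2012). The matching lower bound uses the logarithmic growth of the truncated Hilbert matrix (see Kwapień & Pełczyński, 1970). Triangular truncation also appears in the analysis of cyclic coordinate descent (Sun & Hong, 2015).

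## 3 METHOD

We work in the idealized setting of (1), with gradient steps on the population distillation loss. We state the problem (Section 3.1), then the weight update (Section 3.2) and the mask update (Section 3.3).

### 3.1 Problem Formulation and Approach

Let $P$ be the teacher and $Q_w$ the student, with $w\in\mathbb R^d$. Let $\mu^w$ be the distribution that $Q_w$ induces on a finite set of prefixes. The goal is to minimize

$$
J(w)=\mathbb E_{h\sim\mu^w}\ell(w;h),\qquad \ell(w;h)=D_{\rm KL}\big(P(\cdot\mid h)\,\|\,Q_w(\cdot\mid h)\big),
$$

subject to $\|w\|_0\le K$. The iterate $w_t$ vanishes outside an active set $S_t$, and $|S_0|\ge K$. We write $\nabla_S f=\nabla f\odot\mathbf 1_S$.

The cache is refreshed at time zero and every $S_{\rm ref}$ steps thereafter. With $\bar w_t$ the iterate at the latest refresh, define

$$
\mu^t=\mu^{\bar w_t},\quad \mathcal L_t(w)=\mathbb E_{h\sim\mu^t}\ell(w;h),\quad g_t=\nabla_{S_t}\mathcal L_t(w_t),\quad \bar\beta=\sup_tD_{\rm TV}(\mu^t,\mu^{t+1}).
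$$

This $\bar\beta$ is at most the staleness parameter in (1).

### 3.2 Weight Update

Each step has the form

$$
x_t=w_t-\eta a_t,\qquad w_{t+1}=x_t\odot\mathbf 1_{S_{t+1}}.
$$

The *plain update* is SCOUT's: $a_t=\nabla\mathcal L_t(w_t)$. The *corrected update* is

$$
a_t=\nabla\mathcal L_t(w_t)+\Phi(\bar w_t),\qquad \Phi(w)=\mathbb E_{h\sim\mu^w}\big[\ell(w;h)\nabla\log\mu^w(h)\big].
$$

By the product rule, $\Phi(\bar w_t)=\nabla J(\bar w_t)-\nabla\mathcal L_t(\bar w_t)$. The correction is an expectation over the cache distribution and is computed once per refresh.

### 3.3 Mask Update

Let $\hat v_t$ be Adam's bias-corrected second moment, with decay $\beta_2\in[0,1)$ and memory $M=1/(1-\beta_2)$. For $\gamma\ge0$, we use the score

$$
s_{t,i}=|x_{t,i}|\sqrt{\hat v_{t,i}}+\lambda x_{t,i}^2,\qquad \lambda=\eta\gamma^2,\qquad \hat v_{t,i}=\frac{\sum_{r=0}^t\beta_2^r\,a_{t-r,i}^2}{\sum_{r=0}^t\beta_2^r}. \tag{2}
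$$

Setting $\gamma=0$ recovers SCOUT's ranking.

SCOUT's *path rule* acts every $S_{\rm proj}$ steps. Let $S^\star$ contain the $K$ highest-scoring coordinates. The rule drops the $r$ lowest-scoring members of $S_t\setminus S^\star$ and adds the $\min(r,|S^\star\setminus S_t|)$ highest-scoring members of $S^\star\setminus S_t$. It takes the largest $r$ for which the KL divergence from the model before the mask change to the model after it, averaged over $\mu^t$, is at most $\delta$.

Our analysis covers more general rules. Write $\mathcal P_t=S_t\setminus S_{t+1}$ and $\mathcal R_t=S_{t+1}\setminus S_t$. Call step $t$ *balanced* if

$$
\sum_{i\in\mathcal P_t}s_{t,i}\le\sum_{i\in\mathcal R_t}s_{t,i}. \tag{3}
$$

A rule is *score-improving* if all its steps are balanced. In general, let $n_T$ count the unbalanced steps before time $T$.

Under the path rule, only a step that shrinks the active set can be unbalanced. Hence $n_T\le|S_0|-K$ for all $T$, and $n_T=0$ if $|S_0|=K$. For scale, the run described in Appendix A of Anonymous (2026) reaches its target sparsity in 29 mask updates.

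## 4 OPTIMIZATION ANALYSIS

We state the upper bounds here and prove them in Appendix A. Let $\mathcal W$ be an open convex set containing the iterates.

**Assumption 1.** On $\mathcal W$, every $\ell(\cdot;h)$ has an $L$-Lipschitz gradient and satisfies $0\le\ell\le B$ and $\|\nabla\ell\|\le G$.

These are Assumptions F.2 and F.4 behind (1). We do not need its density-ratio Assumption F.3. For the corrected update only, we also assume the following.

**Assumption 2.** On $\mathcal W$, $J$ has an $L$-Lipschitz gradient and $\|\nabla J\|\le G$.

We normalize so that $G^2\le2LB$, enlarging $B$ if necessary. When $\mathcal W=\mathbb R^d$, smoothness and nonnegativity already allow $G^2=2LB$. Below, $c_0,C_0>0$ are absolute constants, and we require

$$
\gamma\ge C_0\,LM\log\frac1{\eta L}. \tag{4}
$$

**Theorem 4.1 (No mask floor).** *Suppose that Assumption 1 and (4) hold and $\eta\le1/(2L)$. For the plain update, any mask rule, and every $T\ge1$,*

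$$
\frac1T\sum_{t<T}\|g_t\|^2\le\frac{4(n_T+1)B}{\eta T}+\frac{3B\bar\beta}{\eta S_{\rm ref}}.
$$

For the next result, recall that a $K$-sparse point $w$ is *$\gamma$-stationary* for $J$ if $\nabla J(w)$ vanishes on the support of $w$, and every $|\partial_jJ(w)|$ is at most $\gamma$ times the $K$-th largest entry of $|w|$ (Beck & Eldar, 2013, Lemma 2.2). This condition also constrains inactive weights, and it is stronger for smaller $\gamma$. Call a path-rule update *unblocked* if $|S_t|=K$ and either $S^\star=S_t$ or at least one swap is accepted.

**Theorem 4.2 (No floor for the on-policy objective).** *Suppose that Assumptions 1 and 2 and (4) hold and $\eta\le c_0/(LS_{\rm ref})$. Use the corrected update, with an extra refresh after each unbalanced step. For any mask rule and every $T\ge1$,*

$$
\frac1T\sum_{t<T}\|\nabla_{S_t}J(w_t)\|^2\le\frac{2(n_T+1)B}{\eta T}.
$$

*Under the path rule, $\nabla_{S_t}J(w_t)\to0$, and every limit point in $\mathcal W$ of the iterates at unblocked updates is $\gamma$-stationary for $J$.*

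*Proof Sketch.* By (3), it suffices to bound the total score of revived weights. We follow each such weight for about $1/(\eta L)$ steps. If it survives and its gradient stays stable, it produces enough descent to pay for its score. If it is pruned early and its gradient stays stable, it has accumulated at least two gradient steps, so it leaves with about twice the score it entered with. These early removals therefore account for only a fixed fraction of the total. The remaining error is the variation of individual gradient coordinates, which a dyadic decomposition controls at the cost of one logarithm. □

Neither bound involves $\delta$, $R$, or $S_{\rm proj}$ except through $n_T$, which stays bounded under the path rule. Swaps may continue indefinitely. For fixed $\beta_2$, Theorem 4.2 gives stationarity level $O(L\log\frac1{\eta L})$, whereas hard thresholding with the same learning rate guarantees only $1/\eta$. Some restriction to unblocked updates is needed, since a small trust region can reject every swap.

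## 5 LOWER BOUNDS

We now show that each modification is needed. All three instances satisfy every assumption behind (1). In the first two, $\mu^w$ does not depend on $w$, so $\bar\beta=0$, $J=\mathcal L_t$, and the two weight updates coincide. Proofs are in Appendix B.

**Theorem 5.1 (SCOUT has a mask floor).** *For every $\delta\in(0,1/4]$ there is an instance with $d=2$, $K=1$, $L=1/4$, and a convex loss, with the following property. For every $\eta\le1/(2L)$ and $0\le\gamma\le L/2$, the path rule started at the dense teacher satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\|g_t\|^2\ge\frac{c\,\delta}{\big(1+\eta L(M+S_{\rm proj})\big)\log\frac1{\eta L}},
$$

*where $c>0$ is absolute.*

**Theorem 5.2 (The logarithm is necessary).** *There is an absolute constant $L$ with the following property. Fix $\beta_2$, $S_{\rm proj}$, and $\delta>0$. For every sufficiently small $\eta$ and every $0\le\gamma\le\frac18M^{-1/4}\log\frac1\eta$, there is an $L$-smooth instance and a run such that:*

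- *the mask changes only every $S_{\rm proj}$ steps, keeps $|S_t|=K$, and respects the trust region;*
- *every step is balanced;*
- $\liminf_{T\to\infty}\frac1T\sum_{t<T}\|g_t\|^2>0$.

Together with Theorem 4.1, this gives the threshold $\lambda=\Theta(\eta L^2\log^2\frac1{\eta L})$ for score-improving rules as $\eta L\to0$, with $\beta_2$ and $S_{\rm proj}$ fixed. Other values of $L$ follow by rescaling $w$.

**Theorem 5.3 (The plain update has a staleness floor).** *For every $\eta$, $S_{\rm ref}$, and $0<\alpha\le\min\{1/2,1/(\eta S_{\rm ref})\}$, there is an instance with $d=K=L=1$ and $B=3$ on which the plain update satisfies, at every step,*

$$
\|g_t\|^2\ge\frac{\alpha^2}{25}\ge\frac{B\bar\beta}{7\eta S_{\rm ref}}.
$$

Thus the last term of Theorem 4.1 is optimal up to a constant.

## 6 DISCUSSION AND FUTURE WORK

Both floors in SCOUT's guarantee come from the dynamics, and two small changes remove them. Like (1), our bounds concern population gradient steps, and they do not guarantee that the trust region admits enough pruning to reach the budget $K$. The smoothness constant of $J$ can grow with the generation length, and finite-sample estimates of $\Phi$ can be noisy. We have not tested the changes empirically.

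Theorem 5.2 uses a score-improving rule other than the path rule. For the path rule alone, our results place the critical $\gamma$ between $L/2$ and $O(LM\log\frac1{\eta L})$. Closing this gap, finding the optimal dependence on $M$, and treating stochastic Adam steps remain open.

## A CONVERGENCE ANALYSIS

### A.1 Setup

The letter $C$ denotes absolute constants. Put

$$
\nu=\eta L\le\tfrac12,\qquad k=\lceil\log_2(1/\nu)\rceil,\qquad N=2^k,\qquad q=1+\eta^2\gamma^2,\qquad\kappa=10^{-3}.
$$

Then $1/\nu\le N<2/\nu$. Define

$$
u_t=a_t\odot\mathbf 1_{S_t\cup S_{t+1}},\qquad p_t=x_t\odot\mathbf 1_{\mathcal P_t},\qquad e_{t,i}=\Big|\sqrt{\hat v_{t,i}}-|a_{t,i}|\Big|.
$$

Checking each coordinate gives $w_{t+1}=w_t-\eta u_t-p_t$.

A *phase* is a finite integer interval $[t_0,t_1)$ of balanced steps. Fix one. For a subinterval $I$, let

$$
U_I=\sum_{t\in I}\|u_t\|^2,\qquad\Pi_I=\sum_{t\in I}\|p_t\|^2,\qquad Z_I=\sum_{t\in I}\zeta_t.
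$$

Here $\zeta_t\ge0$ and $\Gamma$ are any numbers such that

$$
\|a_t\|\le\Gamma\quad(0\le t<t_1),\qquad\|a_t-a_\tau\|\le L\|w_t-w_\tau\|+\sqrt{Z_{[\tau,t)}}\quad(t_0\le\tau<t<t_1). \tag{5}
$$

We verify (5) for each weight update in Section A.3. A missing subscript means the whole phase. With sums over the phase, also define

$$
E=\sum_t\|e_t\|^2,\qquad F=\sum_t|\langle a_t,p_t\rangle|,\qquad Y=L^2\Pi+Z+\Gamma^2,
$$

$$
A=\sum_t\sum_{i\in\mathcal R_t}a_{t,i}^2,\qquad X^2=\frac1{\eta q}\sum_t\sum_{i\in\mathcal R_t}s_{t,i}.
$$

Note that $A\le U$. Balance and (2) give

$$
\eta\gamma^2\,\Pi\le\sum_t\sum_{i\in\mathcal P_t}s_{t,i}\le\eta qX^2. \tag{6}
$$

### A.2 Lemmas

**Lemma A.1 (Descent).** *If $f$ is $L$-smooth on $\mathcal W$ and $\nabla f(w_t)=a_t$, then*

$$
f(w_{t+1})-f(w_t)\le-(1-\nu)\eta\|u_t\|^2+|\langle a_t,p_t\rangle|+L\|p_t\|^2, \tag{7}
$$

$$
f(w_{t+1})-f(w_t)\le-\frac\eta2\|u_t\|^2+\frac{\|p_t\|^2}{2\eta}-\frac\eta4\sum_{i\in\mathcal R_t}a_{t,i}^2. \tag{8}
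$$

*Proof.* Let $\Delta=-\eta u_t-p_t$. Smoothness bounds the left side by $\langle u_t,\Delta\rangle+\frac L2\|\Delta\|^2$. Using $\|\Delta\|^2\le2\eta^2\|u_t\|^2+2\|p_t\|^2$ gives (7). For (8), combine the identity

$$
\langle u_t,\Delta\rangle+\frac{\|\Delta\|^2}{2\eta}=\frac{\|p_t\|^2}{2\eta}-\frac\eta2\|u_t\|^2
$$

with $\frac L2\le\frac1{2\eta}-\frac1{4\eta}$ and $\Delta_i=-\eta a_{t,i}$ for $i\in\mathcal R_t$. □

**Lemma A.2 (Displacement).** *For every subinterval $I=[\tau,t)$ of the phase,*

$$
\|w_t-w_\tau\|\le\eta\sqrt{|I|U_I}+\sqrt{\Pi_I}.
$$

*Proof.* Suppose that coordinate $i$ is pruned during $I$, first at step $r_1$ and last at step $r_2$. It is zero just after each of these steps, so

$$
w_{\tau,i}=p_{r_1,i}+\eta\sum_{r=\tau}^{r_1}u_{r,i},\qquad w_{t,i}=-\eta\sum_{r=r_2+1}^{t-1}u_{r,i}.
$$

Hence $|w_{t,i}-w_{\tau,i}|\le\eta\sum_{r\in I}|u_{r,i}|+\max_{r\in I}|p_{r,i}|$. This also holds if $i$ is not pruned during $I$. Take Euclidean norms and apply Cauchy–Schwarz. □

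The pruning term carries no factor $|I|$. Combining Lemma A.2 with (5) gives, for $I=[\tau,t)$ with $t_0\le\tau<t<t_1$,

$$
\|a_t-a_\tau\|^2\le3\big(\nu^2|I|U_I+L^2\Pi_I+Z_I\big). \tag{9}
$$

**Lemma A.3 (Lag of the second moment).** $E\le6\nu^2M^2U+4MY$.

*Proof.* Let $r$ be random with $\Pr(r=j)=(1-\beta_2)\beta_2^j$ for $j\ge0$. Then $\hat v_{t,i}=\mathbb E[a_{t-r,i}^2\mid r\le t]$. The reverse triangle inequality in $L^2$ gives

$$
\|e_t\|^2\le\mathbb E\big[\|a_t-a_{t-r}\|^2\mid r\le t\big].
$$

Let $I=[t-r,t)\cap[t_0,t_1)$. By (5) and (9), the integrand is at most

$$
3\big(\nu^2rU_I+L^2\Pi_I+Z_I\big)+4\Gamma^2\,\mathbf 1\{t-r<t_0\}.
$$

This expression is nondecreasing in $r$, so dropping the conditioning can only increase its mean. For fixed $r$, its sum over the phase is at most $3\nu^2r^2U+4rY$. Finally, $\mathbb Er\le M$ and $\mathbb Er^2\le2M^2$. □

**Lemma A.4 (Coordinatewise variation).** *For each coordinate $i$, let $\mathcal I_i$ be a family of disjoint intervals $[\tau,t)$ with $t_0\le\tau\le t<t_1$ and $t-\tau<N$. Then*

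$$
\Big(\sum_i\sum_{[\tau,t)\in\mathcal I_i}(a_{t,i}-a_{\tau,i})^2\Big)^{1/2}\le C\big(\sqrt{\nu U}+k\sqrt Y\big).
$$

*Proof.* Split each interval into its maximal dyadic subintervals. These have lengths $2^j$ with $0\le j<k$, and each length occurs at most twice. For a fixed coordinate, no dyadic interval is used twice. Let $\mathcal D_j$ consist of the dyadic intervals $[\tau,t)$ of length $2^j$ with $t_0\le\tau<t<t_1$. By Minkowski's inequality and (9), the left side is at most

$$
\sum_{j<k}\Big(2\sum_{[\tau,t)\in\mathcal D_j}\|a_t-a_\tau\|^2\Big)^{1/2}\le\sqrt6\sum_{j<k}\big(\nu2^{j/2}\sqrt U+\sqrt Y\big).
$$

Sum the geometric series and use $N<2/\nu$. □

**Lemma A.5 (Total revived score).** *We have*

$$
X\le\sqrt A+\sqrt E/q, \tag{10}
$$

$$
X^2\le C\big(\nu U+k^2Y+E/q^2\big). \tag{11}
$$

*Proof.* A *revival* is a pair $(b,i)$ with $b$ in the phase and $i\in\mathcal R_b$. Since $x_{b,i}=-\eta a_{b,i}$,

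$$
s_{b,i}\le\eta|a_{b,i}|\big(q|a_{b,i}|+e_{b,i}\big)\le\eta q\big(|a_{b,i}|+e_{b,i}/q\big)^2.
$$

Minkowski's inequality gives (10).

For each revival, let $b'$ be the earliest of three times: the next step at which $i$ is pruned, $b+N-1$, and $t_1-1$. The windows $[b,b']$ belonging to one coordinate are disjoint, and $u_{t,i}=a_{t,i}$ on each. Set

$$
o=\max_{b\le t\le b'}|a_{t,i}-a_{b,i}|,\qquad z=(|a_{b,i}|-o)_+.
$$

If $z>0$, all the values $a_{t,i}$ in the window have the same sign and modulus at least $z$. Assign each revival to the first applicable case below.

*Case 1: $i$ is pruned at $b'$.* Then $b'>b$, so

$$
|x_{b',i}|=\eta\Big|\sum_{t=b}^{b'}a_{t,i}\Big|\ge2\eta z.
$$

Also $\sqrt{\hat v_{b',i}}\ge z-e_{b',i}$. Therefore

$$
s_{b',i}\ge2\eta z\,(qz-e_{b',i})_+\ge2\eta q\,(z-e_{b',i}/q)_+^2.
$$

Distinct revivals give distinct pairs $(b',i)$. By (6), the values $z$ in this case have Euclidean norm at most $X/\sqrt2+\sqrt E/q$.

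*Case 2: $b'=b+N-1$.* Then $z^2\le N^{-1}\sum_{t=b}^{b'}u_{t,i}^2$. These values have norm at most $\sqrt{U/N}\le\sqrt{\nu U}$.

*Case 3: $b'=t_1-1$.* This occurs at most once per coordinate, and $z\le|a_{t_1-1,i}|$. These values have norm at most $\Gamma\le\sqrt Y$.

Lemma A.4 bounds the norm of the values $o$, using the interval from $b$ to a time attaining the maximum. Since $|a_{b,i}|\le o+z$,

$$
\sqrt A\le X/\sqrt2+\sqrt E/q+C\big(\sqrt{\nu U}+k\sqrt Y\big).
$$

Insert this into (10) and move $X/\sqrt2$ to the left to obtain (11). □

**Proposition A.6 (Total cost of pruning).** *There are absolute constants $c_0\in(0,\kappa]$ and $C_0$ such that (4) and (5) imply*

$$
F+L\Pi\le\kappa\Big(\eta U+\frac{Z+\Gamma^2}L\Big)\qquad\text{if }\nu\le c_0, \tag{12}
$$

$$
\Pi/\eta^2\le A+\kappa\,(U+Z+\Gamma^2)\qquad\text{if }c_0<\nu\le\tfrac12. \tag{13}
$$

*Proof.* Let $\varepsilon\in(0,1)$ be a small absolute constant; the constants $C$ below do not depend on it. Choose $c_0\le\kappa$ so that $\nu\le c_0$ implies $\nu k^2\le\varepsilon$. Then choose $C_0$ so that (4) implies $LMk\le\varepsilon\gamma$, and also implies $\eta^2\gamma^2\ge M^2/\varepsilon$ when $\nu>c_0$.

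*Small steps.* Suppose $\nu\le c_0$, and put $\mathcal E=\eta U+Y/L$. Both $\nu U$ and $Y$ are at most $L\mathcal E$, and $\nu M\le\varepsilon\eta\gamma\le\varepsilon\sqrt q$. Lemma A.3, (11), and (6) give, in turn,

$$
E\le CM\sqrt q\,L\mathcal E,\qquad X^2\le C(k^2+Mq^{-3/2})L\mathcal E,\qquad\Pi\le C\,\frac{qk^2+M}{\gamma^2}\,L\mathcal E.
$$

Consequently,

$$
\eta X^2\le C\varepsilon\mathcal E,\qquad L\Pi\le C\Big(\frac{L^2(k^2+M)}{\gamma^2}+\nu^2k^2\Big)\mathcal E\le C\varepsilon\mathcal E.
$$

If $\eta\gamma\ge1$, then (6) gives $\Pi\le2\eta^2X^2$, so $F\le\sqrt{U\Pi}\le C\sqrt\varepsilon\,\mathcal E$.

If $\eta\gamma<1$, then $q\le2$. Using $|a_{t,i}|\le\sqrt{\hat v_{t,i}}+e_{t,i}$ and (6),

$$
F\le\eta qX^2+\sqrt{\Pi E}\le C\varepsilon\mathcal E+C\,\frac{L\sqrt{M(k^2+M)}}{\gamma}\,\mathcal E\le C\varepsilon\mathcal E.
$$

In either case,

$$
F+L\Pi\le C\sqrt\varepsilon\,\big(\eta U+L\Pi+(Z+\Gamma^2)/L\big).
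$$

For small $\varepsilon$, moving the $L\Pi$ term to the left proves (12).

*Large steps.* Suppose $\nu>c_0$. Lemma A.3 gives $E/q^2\le6\varepsilon(U+Y)$. By (6), (10), and $A\le U$,

$$
\Pi/\eta^2\le(1+\varepsilon)\big(\sqrt A+\sqrt E/q\big)^2\le A+C\sqrt\varepsilon\,(U+Y).
$$

Now use $Y\le\Pi/\eta^2+Z+\Gamma^2$ and rearrange. For small $\varepsilon$, another use of $A\le U$ gives (13). □

### A.3 Main Results

Deleting the unbalanced steps splits $[0,T)$ into at most $n_T+1$ phases. We bound each phase separately.

**Proof of Theorem 4.1.** Let $\rho_t=D_{\rm TV}(\mu^t,\mu^{t+1})$, and let $\rho$ be its sum over the phase. Total variation is at most one and satisfies the triangle inequality, so

$$
\|\nabla\mathcal L_t(w)-\nabla\mathcal L_\tau(w)\|\le2G\,D_{\rm TV}(\mu^t,\mu^\tau)\le2G\Big(\sum_{r=\tau}^{t-1}\rho_r\Big)^{1/2}.
$$

Thus (5) holds with $\Gamma=G$ and $\zeta_t=4G^2\rho_t$. In particular, $Z+\Gamma^2\le8LB(1+\rho)$. Since $|\mathcal L_{t+1}-\mathcal L_t|\le B\rho_t$, telescoping gives

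$$
\sum_{t=t_0}^{t_1-1}\big(\mathcal L_t(w_t)-\mathcal L_t(w_{t+1})\big)\le B(1+\rho).
$$

If $\nu\le c_0$, sum (7) and apply (12) to get

$$
(1-2\kappa)\,\eta U\le(1+8\kappa)B(1+\rho).
$$

If $\nu>c_0$, sum (8) and apply (13) to get

$$
\frac{(1-\kappa)\eta}2(U-A)+\Big(\frac14-\frac\kappa2\Big)\eta A\le(1+2\kappa)B(1+\rho).
$$

The sum of $\|g_t\|^2$ over the phase equals $U-A$. In both cases it is at most $3B(1+\rho)/\eta$. Each unbalanced step contributes at most $G^2\le B/\eta$. Adding these bounds and using $\sum_{t<T}\rho_t\le\bar\beta T/S_{\rm ref}$ proves the theorem. □

**Proof of Theorem 4.2.** Each phase begins with a refresh. The refreshes divide it into blocks $I$ of length at most $S_{\rm ref}$. For a block with first iterate $\bar w$, define

$$
f_I(w)=\mathbb E_{h\sim\mu^{\bar w}}\ell(w;h)+\langle\Phi(\bar w),w-\bar w\rangle,\qquad d_I=\eta\sqrt{S_{\rm ref}U_I}+\sqrt{\Pi_I}.
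$$

The function $f_I$ is $L$-smooth, and $a_t=\nabla f_I(w_t)$ for $t\in I$. The difference $f_I-J$ is $2L$-smooth, with zero value and gradient at $\bar w$. By Lemma A.2, for $t$ in $I$ or at its right endpoint,

$$
|f_I(w_t)-J(w_t)|\le Ld_I^2,\qquad\|\nabla f_I(w_t)-\nabla J(w_t)\|\le2Ld_I. \tag{14}
$$

Put $W=L\sum_Id_I^2$. Since $\nu S_{\rm ref}\le\kappa$, we have $W\le2\kappa\eta U+2L\Pi$.

*Verification of (5).* Take $\Gamma=3G$. If block $I$ is followed by block $I'$ in the phase, set $\zeta_t=8L^2(d_I^2+d_{I'}^2)$ at the last step of $I$. Set all other $\zeta_t$ to zero. Within a block, (5) follows from smoothness of $f_I$. If $\tau\in I$ and $t$ lies in a later block $I''$, then

$$
Z_{[\tau,t)}\ge8L^2(d_I^2+d_{I''}^2)\ge(2Ld_I+2Ld_{I''})^2,
$$

so (5) follows from (14) and smoothness of $J$. Also, $Z\le16LW$.

*The rate.* Inequality (12) gives $F+L\Pi\le\kappa(\eta U+16W+18B)$. Substituting the bound on $W$ and rearranging,

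$$
F+L\Pi\le2\kappa\eta U+19\kappa B,\qquad W\le6\kappa\eta U+38\kappa B.
$$

Sum (7) for $f_I$ over each block, and use (14) at its right endpoint. The values of $J\in[0,B]$ telescope, leaving

$$
(1-\kappa)\,\eta U\le B+W+F+L\Pi.
$$

Hence $\eta U\le1.1B$ and $W\le B$. By (14),

$$
\eta\sum_t\|a_t-\nabla J(w_t)\|^2\le4\nu S_{\rm ref}W\le4\kappa B.
$$

Minkowski's inequality now gives $\eta\sum_t\|\nabla_{S_t}J(w_t)\|^2\le\frac32B$ on each phase. Each unbalanced step contributes at most $\eta G^2\le B/2$. Adding these proves the stated rate.

*Limit points.* Under the path rule, all steps from some time $t_0$ onward are balanced. The bounds above on $U$, $\Pi$, and $Z$ are uniform in $t_1$. By Lemmas A.3 and A.5, $E$ and $X$ are then uniformly bounded too. Thus $u_t$, $e_t$, $a_t-\nabla J(w_t)$, and $\sum_{i\in\mathcal R_t}s_{t,i}$ all tend to zero. In particular, $\nabla_{S_t}J(w_t)\to0$.

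At an unblocked update, either the active coordinates have the top $K$ scores, or a highest-scoring inactive coordinate is revived. Therefore

$$
\max_{j\notin S_t}s_{t,j}\le\max\Big\{\min_{i\in S_t}s_{t,i},\ \sum_{i\in\mathcal R_t}s_{t,i}\Big\}. \tag{15}
$$

Let $w_t\to w^\star\in\mathcal W$ along such updates, and pass to a subsequence on which $S_t=S$ is constant. Then $\nabla_SJ(w^\star)=0$. For $i\in S$, we have $s_{t,i}\to\eta\gamma^2(w_i^\star)^2$. For $j\notin S$, we have $s_{t,j}\to\eta q\,(\partial_jJ(w^\star))^2$. Taking limits in (15) and using $q\ge1$ gives $|\partial_jJ(w^\star)|\le\gamma\min_{i\in S}|w_i^\star|$. □

## B LOWER-BOUND CONSTRUCTIONS

We use two properties of the average defining $\hat v_t$. The current gradient has weight at least $1/M$, and gradients at least $m$ steps old have total weight at most $\beta_2^m$.

### B.1 Proof of Theorem 5.1

Take one prefix and the vocabulary $\{0,1\}^2$. Under $Q_w$, the two bits are independent with means $\sigma(w_1)$ and $\sigma(w_2)$, where $\sigma$ is the logistic function. Let $\theta=2\sqrt\delta\le1$, $w_0=(\theta,\theta)$, $P=Q_{w_0}$, and $\mathcal W=(-1,2)^2$. Then $\partial_i\ell(w)=\sigma(w_i)-\sigma(\theta)$ and $L=1/4$.

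On $[0,1]$ we have $\frac34L\le\sigma'\le L$. A gradient step therefore multiplies $\theta-w_i$ by a factor in $[1-\nu,1-\frac34\nu]$, and all iterates lie in $[0,\theta]^2$. On this square,

$$
D_{\rm KL}(Q_w\|Q_{w'})\le\tfrac18\|w-w'\|^2\le\delta.
$$

So every proposed mask change is accepted. After the first one, exactly one coordinate is active.

Let $m=\lceil(M+1/\nu)\log(50/\nu^2)\rceil$. Suppose that $i$ has been active and $j$ inactive for more than $2m$ steps. All gradient entries have modulus at most $L\theta$, so

$$
\hat v_{t,i}\le L^2\theta^2\big(\beta_2^m+e^{-3\nu m/2}\big)\le L^2\theta^2\nu^2/25.
$$

Meanwhile, the gradient entry of $j$ has had modulus at least $\frac34L\theta$. Since $\gamma\le L/2$,

$$
s_{t,i}\le\Big(\frac15+\frac14\Big)\eta L^2\theta^2<\frac9{16}\sqrt{1-\beta_2^m}\;\eta L^2\theta^2\le s_{t,j}.
$$

The next mask update swaps the two coordinates. Thus no active set lasts more than $2m+S_{\rm proj}$ steps.

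At the $r$-th step after a swap, with $r\le1/\nu$ and no further swap, the active coordinate satisfies $\theta-w_i\ge(1-\nu)^r\theta\ge\theta/4$. At such steps, $\|g_t\|\ge3\theta/64$. They make up at least a fraction $\lfloor1/\nu\rfloor/(2m+S_{\rm proj})$ of each interval between swaps. Substituting $m$ and $\theta^2=4\delta$ proves the claim. □

### B.2 Proof of Theorem 5.2

We build a chain in which pruning one weight creates a gradient of order $\log n$ on an inactive coordinate, which then displaces the next weight.

**The objective.** Let $n=\lfloor1/\eta\rfloor$, $K=n$, and $w=(y,z)\in\mathbb R^n\times\mathbb R^n$. Fix a smooth nondecreasing function $\chi$ that equals zero on $(-\infty,\frac14]$ and one on $[\frac34,\infty)$. Let $\phi(r)=\int_0^r\chi$, so that $(r-1)_+\le\phi(r)\le r_+$. Define

$$
\Lambda_j(y)=\sum_{l\le n,\ l\ne j}\frac{\chi(y_l)}{l-j}+\sum_{l=n+1}^{2n}\frac1{l-j}-\frac34\log n,
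$$

$$
f(y,z)=\frac12\|y-\mathbf 1\|^2+\sum_{j=1}^nz_j\,\phi(\Lambda_j(y)),
$$

on $\mathcal W_0=(-1,2)^n\times\{\|z\|<1\}$.

By Hilbert's inequality, the matrix $\mathsf H$ with zero diagonal and entries $\mathsf H_{jl}=1/(l-j)$ has operator norm at most $\pi$ (Hardy et al., 1952). Write $\mathsf D=\mathsf H\operatorname{diag}(\chi'(y))$. The nonzero Hessian blocks of $f$ are $\operatorname{diag}(\phi'(\Lambda))\mathsf D$, its transpose, and

$$
I+\mathsf D^\top\operatorname{diag}\big(z\odot\phi''(\Lambda)\big)\mathsf D+\operatorname{diag}\big(\chi''(y)\odot\mathsf H^\top(z\odot\phi'(\Lambda))\big).
$$

Since $\|z\|<1$, their norms are bounded by an absolute constant. Thus $f$ is $L$-smooth for an absolute $L$.

**The cycle.** Start with $y=\eta\mathbf 1$ active and $z=0$ inactive. Throughout the cycle, either $z=0$ or every $y_l$ lies where $\chi'=0$. Hence $\partial_{y_l}f=y_l-1\in[-1,0]$. Also, $\partial_{z_j}f=\phi(\Lambda_j)=O(\log n)$ everywhere. Implied constants may depend on $\beta_2$ and $S_{\rm proj}$.

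*Stage 1: train.* Keep the mask fixed, so that $y\to\mathbf 1$ geometrically. Wait for a fixed multiple of $S_{\rm proj}$ steps, long enough that every $y_l\ge\frac34$ and its second moment stays at most $\eta^2$ for as long as it remains active. The wait can be the same in every cycle, since all earlier gradients in these coordinates have modulus at most one. Each active $y_l$ then has score at most $\eta(1+\gamma^2)$.

*Stage 2: swap one at a time.* At the $j$-th of the next $n$ mask updates, replace $y_j$ by $z_j$. After $m$ swaps, $\chi(y)$ is the indicator of $\{m+1,\dots,n\}$. Write $H_r$ for the harmonic numbers, with $H_0=0$. For $m<n$,

$$
\Lambda_{m+1}=H_{2n-m-1}-\tfrac34\log n\ge\tfrac14\log n.
$$

The score of $z_{m+1}$ is therefore at least $\eta M^{-1/2}(\frac14\log n-1)^2$. For large $n$ and the stated range of $\gamma$, this exceeds $\eta(1+\gamma^2)$. Each swap is balanced.

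For $j\le m\le n$,

$$
\Lambda_j=H_{2n-j}-H_{m-j}-\tfrac34\log n\le\log\frac{6n^{1/4}}{m-j+1}.
$$

So after its revival, $z_j$ receives a nonzero gradient for only $O(n^{1/4})$ steps. It follows that $|z_j|=O(\eta n^{1/4}\log n)$ and $\|z\|=O(n^{-1/4}\log n)<1$. The run stays in $\mathcal W_0$.

*Stage 3: swap back.* At the next mask update, replace all the $z$ coordinates by all the $y$ coordinates. For $j\le n-n^{1/3}$, the gradient of $z_j$ has been zero for at least $\frac12n^{1/3}$ steps, so the root of its second moment is $O(\beta_2^{n^{1/3}/4}\log n)$. For the other $j$, that root is $O(\log n)$. The total pruned score is therefore

$$
O(\eta\,n^{7/12}\log^2n)+O(\eta\gamma^2)=o(\eta n).
$$

Every $y$ coordinate has gradient $-1$, so the total revived score is at least $\eta nM^{-1/2}$. This step is also balanced, and it returns the weights to $(\eta\mathbf 1,0)$.

The cycle has fixed length and begins with $\|g_t\|^2=n(1-\eta)^2$. Repeating it gives a positive limiting average.

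**Realization as distillation.** Take one prefix and two tokens. Let $P(1)=1$ and

$$
Q_w(1)=\tfrac12\exp\big(-\epsilon^2f(w/\epsilon)\big),\qquad w\in\mathcal W=\epsilon\mathcal W_0.
$$

Then $\ell(w)=\log2+\epsilon^2f(w/\epsilon)$ is $L$-smooth. Iterates and gradients scale by $\epsilon$ and all scores by $\epsilon^2$, so balance is preserved. Since $f$ is bounded on $\mathcal W_0$, we have $Q_w(1)\to\frac12$ uniformly as $\epsilon\to0$. For small $\epsilon$, every mask change satisfies the trust-region constraint, and $P\le3Q_w$. □

### B.3 Proof of Theorem 5.3

Use two-token rollouts over $\{0,1,2,3\}$, with the two positions weighted equally. Put $\varphi_y=\pi y/2$. For the first token, the teacher is uniform and

$$
Q_w(y)=\tfrac14\big(1+\alpha\cos(w-\varphi_y)\big).
$$

After $y$, the teacher always emits $0$. The student emits $0$ with probability $\exp(-2-\sin(w-\varphi_y))$ and spreads the remaining mass equally. The losses are

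$$
\ell(w;\varnothing)=-\tfrac14\log\big(1-\alpha^2+\tfrac14\alpha^4\sin^22w\big),\qquad\ell(w;y)=2+\sin(w-\varphi_y).
$$

Assumption 1 holds on $\mathbb R$ with $L=G=1$ and $B=3$, and $P\le e^3Q_w$. Moreover, $|\ell'(w;\varnothing)|\le\alpha^4/6\le\alpha/48$.

Summing over $y$ gives

$$
\mathcal L_t(w)=\tfrac12\ell(w;\varnothing)+1+\tfrac\alpha4\sin(w-\bar w_t).
$$

Hence $|g_t|\le\alpha/3$, and the iterate moves by at most $\eta S_{\rm ref}\alpha/3\le1/3$ between refreshes. Consequently,

$$
g_t\ge\tfrac\alpha4\cos\tfrac13-\tfrac\alpha{96}\ge\tfrac\alpha5.
$$

Finally, $D_{\rm TV}(\mu^w,\mu^{w'})\le\alpha|w-w'|/4$, so $\bar\beta\le\eta S_{\rm ref}\alpha^2/12$. Thus $B\bar\beta/(\eta S_{\rm ref})\le\alpha^2/4$, which proves the theorem. □
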